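\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate, hyperref}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bomega}{\boldsymbol{\omega}}
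\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\ESD}{ESD}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The Circular Law and Its Sharp Threshold\\ for Random Feature Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A square random feature matrix has $N^2$ entries, but it is generated by only $N$ data points and $N$ weights. We determine exactly when its limiting spectrum is that of a matrix with independent entries. For a class of feature maps that contains every map of modulus one, three properties are equivalent: the eigenvalues follow the circular law, the singular values follow the Marchenko--Pastur law, and the kernel eigenvalues of order $1/N$ or larger carry a vanishing share of the trace. For random Fourier features with Gaussian inputs, this gives an explicit necessary and sufficient condition, valid in every dimension, which compares $\log N$ with the entropy of the kernel. More generally, we show that the high-rank part of a feature map can be replaced by independent Gaussian noise without changing the limiting distribution of the complex eigenvalues. This covers the ReLU and other activation functions at every polynomial scaling. No smoothness, symmetry, or added noise is required.
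\end{abstract}

\section{Introduction}

The random feature method \cite{RR} replaces a kernel by an average over finitely many random weights. Given a feature map $\phi$, data $\{\bx_j\}_{j\in[m]}$ drawn from a distribution $\mu$, and weights $\{\bomega_k\}_{k\in[N]}$ drawn from a distribution $\rho$, all independently, the method works with the matrix
\begin{equation*}
\bA_{j,k}=\phi(\bx_j,\bomega_k),\qquad j\in[m],\ k\in[N].
\end{equation*}
The main example is the Fourier feature map $\phi(\bx,\bomega)=\exp(i\langle\bx,\bomega\rangle)$ on $\R^d$. The entries of $\bA$ are strongly dependent, yet its spectrum often looks like that of a matrix with independent entries. In this work we ask exactly when this happens, for the singular values and for the eigenvalues of the asymmetric matrix itself.

Our starting point is the work of Chen, Schaeffer, and Ward \cite{CSW}, which builds on \cite{CS}. They consider Fourier features with data of covariance $\frac{\gamma^2}{d}\bI_d$ and weights of covariance $\sigma^2\bI_d$. They show that $m^{-1}\bA^*\bA$ is close to the identity when $m\gtrsim N\log N$, $d\gtrsim\log N$, and $\gamma^2\sigma^2\gtrsim\log N$, and they interpret the last condition as an uncertainty principle. These conditions are sufficient, which leaves open the true relation between $d$, $\gamma\sigma$, and $N$.

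Much is known about the singular values in particular regimes. When $m$, $N$, and $d$ are comparable, the limiting law was computed in \cite{PW,BP}, and it is that of a linear model plus independent noise \cite{Pe}. Related Gaussian equivalences were obtained for polynomial scalings in \cite{HLM} and for complex-valued features in \cite{Ka}. Multidimensional Vandermonde matrices and random submatrices of the discrete Fourier matrix were studied in \cite{NCV,Fa}. For independent isotropic rows, the Marchenko--Pastur law is characterized by the concentration of certain quadratic forms \cite{Ya}. Quantitative concentration hypotheses have recently led to local laws and Tracy--Widom fluctuations \cite{FMPW,MM,CL}.

These results concern Hermitian matrices and do not determine the eigenvalues of $\bA$. For independent and identically distributed entries, the rescaled eigenvalues fill a disk uniformly. This is the circular law, proved in full generality in \cite{TV}; see \cite{BC} for its history. It has been extended to several dependent models, including unconditional log-concave matrices \cite{AC}, matrices with exchangeable entries \cite{ACW}, doubly stochastic matrices \cite{Ng}, and regular digraphs \cite{Co}. The central difficulty is to bound the small singular values of $N^{-1/2}\bA-z\bI_N$ from below. This is usually done using a density, or a Littlewood--Offord inequality for the randomness inside a row. A general random feature matrix offers neither. Once the weights are fixed, a row may range over barely more than $N$ vectors, and $\bA$ may be singular with high probability.

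\subsection{Our Contributions}

We prove the circular law for random feature matrices under a necessary and sufficient condition on the eigenvalues of the kernel (Theorem~\ref{thm:main}). The same condition characterizes the Marchenko--Pastur law and, when $m/N\to\infty$, the concentration of almost all singular values near one. For Fourier features it becomes an exact uncertainty principle that holds in every dimension (Theorem~\ref{thm:fourier}). Sufficiency follows from a Gaussian equivalence theorem for complex eigenvalues (Theorem~\ref{thm:equiv}), which also applies to general activation functions.

Two tools replace the missing independence. The first is a central limit theorem that holds simultaneously for all linear combinations of the sampled features with bounded coefficients (Theorem~\ref{thm:clt}). The second shows that approximate eigenvectors are spread over a positive fraction of the coordinates, using only a random permutation of the columns (Theorem~\ref{thm:spread}).

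\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $i=\sqrt{-1}$. Vectors and matrices are in bold, $\be_k$ is a coordinate vector, and $\bv_I$ is $\bv$ with the coordinates outside $I$ set to zero. For a matrix, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a square matrix $\bB$, $s_r(\bB)$ is its $r$-th \emph{smallest} singular value and $\ESD(\bB)$ is the empirical distribution of its eigenvalues. The matrix $\bG$ has independent standard complex Gaussian entries and is independent of everything else.

The measures $\mu,\rho$, the spaces that carry them, and the measurable map $\phi$ may all depend on $N$. Limits are taken as $N\to\infty$, and ``with high probability'' means with probability tending to one. Convergence of random measures means convergence in probability against each bounded continuous function. We write $\E_{\bx}$ for integration against $\mu$ with the weights fixed. For a function $g(\bx,\bomega)$, the r\^ole of a matrix is played by the integral operator $L^2(\rho)\to L^2(\mu)$ with kernel $g$. We denote its norm by $\|g\|_{\op}$, call its rank the rank of $g$, and define the cut norm
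\[
\|g\|_\square=\sup_{|h|\le1}\int\Big|\int h(\bx)g(\bx,\bomega)\,d\mu(\bx)\Big|\,d\rho(\bomega)\le\min\big(\|g\|_{\op},\|g\|_{L^1}\big).
\]
The constants $c,C>0$ do not depend on $N$ and may change from line to line.

\section{Summary of Main Results}

We always assume that, for a constant $C_0$,
\begin{equation}\label{eq:moments}
\sup_{\bomega}\int|\phi(\bx,\bomega)|^{16}d\mu(\bx)+\sup_{\bx}\int|\phi(\bx,\bomega)|^{16}d\rho(\bomega)\le C_0 .
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues on $L^2(\mu)$ of the kernel $K(\bx,\bx')=\int\phi(\bx,\bomega)\overline{\phi(\bx',\bomega)}\,d\rho(\bomega)$. Their sum is $\|\phi\|_{L^2}^2$. For $y\in(0,\infty]$, the Marchenko--Pastur law $\mathrm{MP}_y$ is the limit of $\ESD(m^{-1}\bG^*\bG)$ as $m/N\to y$. In particular, $\mathrm{MP}_\infty$ is the point mass at one.

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}[Criterion for the Circular Law]\label{thm:main}
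Suppose that $|\phi|=1$ or, more generally, that \eqref{eq:moments} holds, $\|\phi\|_{L^2}=1$, and $\||\phi|^2-1\|_\square\to0$. Fix any sequence $m=m_N$ with $m/N\to y\in(0,\infty]$. Then the following are equivalent.
\begin{enumerate}[(a)]
\item For every $\eps>0$,
\begin{equation}\label{eq:criterion}
\sum_{\ell:\ \lambda_\ell>\eps/N}\lambda_\ell\longrightarrow0 .
\end{equation}
\item For the $m\times N$ random feature matrix, $\ESD(m^{-1}\bA^*\bA)$ converges to $\mathrm{MP}_y$.
\item For the $N\times N$ random feature matrix, $\ESD(N^{-1/2}\bA)$ converges to the uniform distribution on the unit disk.
\end{enumerate}
\end{theorem}

For example, draw $N$ rows and $N$ columns, uniformly and independently, from any real or complex Hadamard matrix of order $D$. Every nonzero $\lambda_\ell$ equals $1/D$, so the circular law holds if and only if $D/N\to\infty$. The resulting matrix can be generated from $(2+o(1))N\log_2N$ random bits, and it has repeated rows with high probability when $D=o(N^2)$.

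For Fourier features, the criterion can be evaluated exactly.

\begin{theorem}[Sharp Uncertainty Principle]\label{thm:fourier}
Let $\phi(\bx,\bomega)=\exp(i\langle\bx,\bomega\rangle)$, $\mu=\mathcal N(\boldsymbol0,\frac{\gamma^2}d\bI_d)$, and $\rho=\mathcal N(\boldsymbol0,\sigma^2\bI_d)$, where $d\ge1$ and $\gamma,\sigma>0$ depend arbitrarily on $N$. Define $q\in(0,1)$ and $H$ by
\[
\frac{q}{(1-q)^2}=\frac{\gamma^2\sigma^2}{d},\qquad H=d\log\frac1{1-q}+\frac{dq}{1-q}\log\frac1q .
\]
Then each of the statements (b) and (c) in Theorem~\ref{thm:main} holds if and only if
\begin{equation}\label{eq:entropy}
\frac{H-\log N}{\gamma\sigma\log(1/q)}\longrightarrow+\infty .
\end{equation}
\end{theorem}

The quantity $H$ is the entropy $\sum_\ell\lambda_\ell\log(1/\lambda_\ell)$ of the kernel. In fixed dimension, \eqref{eq:entropy} says that $(\gamma\sigma)^d/N\to\infty$. When $1\ll\gamma^2\sigma^2\ll d$, the transition occurs at
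\[
\gamma^2\sigma^2\log\frac{d}{\gamma^2\sigma^2}=(1+o(1))\log N .
\]
Thus, if $d$ is a positive power of $N$, then $\gamma\sigma$ may tend to infinity arbitrarily slowly.

\subsection{Gaussian Equivalence for the Eigenvalues}

The sufficiency of \eqref{eq:criterion} comes from a more general statement, in which the feature map may have an arbitrary component of rank $O(N)$.

\begin{theorem}[Gaussian Equivalence]\label{thm:equiv}
Suppose that \eqref{eq:moments} holds and that $\phi=\phi_0+\phi_1$, where for a constant $\tau>0$,
\begin{align}
&\operatorname{rank}\phi_0=O(N),\qquad N\|\phi_1\|_{\op}^2\to0,\label{eq:split}\\
&\text{the functions }|\phi_1|^2\text{ are uniformly integrable, and }\ \big\||\phi_1|^2-\tau^2\big\|_\square\to0 .\label{eq:variance}
\end{align}
Let $m=N$ and $(\bA_0)_{j,k}=\phi_0(\bx_j,\bomega_k)$. Then
\[
\ESD\big(N^{-1/2}\bA\big)-\ESD\big(N^{-1/2}(\bA_0+\tau\bG)\big)\longrightarrow0 .
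\]
Moreover, if $\operatorname{rank}\phi_0=o(N)$, then $\ESD(N^{-1/2}\bA)$ converges to the uniform distribution on the centered disk of radius $\tau$.
\end{theorem}

\begin{corollary}[General Activation Functions]\label{cor:activation}
Let $\bx$ and $\bomega$ be uniform on the unit sphere of $\R^d$, and let $\phi(\bx,\bomega)=\psi(\sqrt d\,\langle\bx,\bomega\rangle)$ for a fixed measurable function $\psi$ of polynomial growth. Fix an integer $\ell\ge0$, and suppose that the distance $\tau$ in $L^2(\mathcal N(0,1))$ from $\psi$ to the polynomials of degree at most $\ell$ is positive. If $d^\ell=O(N)$ and $N=o(d^{\ell+1})$, then Theorem~\ref{thm:equiv} applies, with $\phi_0$ the Gegenbauer expansion of $\phi$ up to degree $\ell$. In particular, the circular law with radius $\tau$ holds when $d^\ell\ll N\ll d^{\ell+1}$.
\end{corollary}

To prove Theorem~\ref{thm:equiv}, we compare the two matrices through the identity
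\[
\frac1N\log\big|\det(N^{-1/2}\bA-z\bI_N)\big|=\frac1N\sum_{r=1}^N\log s_r(N^{-1/2}\bA-z\bI_N).
\]
Given the weights, the rows are independent. However, the vectors against which a row must be tested depend on all the weights, so a central limit theorem for one fixed vector is not enough. By \eqref{eq:split}, a new feature is almost orthogonal to any given function with probability tending to one. We therefore expose the features one at a time and discard the exceptions. The probability of discarding a positive fraction is superexponentially small, which pays for a union bound over all coefficient vectors.

This compares all but the smallest singular values. It also gives a small ball estimate for vectors that are spread. To see that approximate eigenvectors are spread, we use the eigenvalue equation to reconstruct a concentrated vector from a much smaller sample of the columns. The other columns in its support are then still random, and they are very unlikely to satisfy the equation.

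\subsection{Comparison with Similar Results}

Theorem~\ref{thm:main} covers the regime of \cite{CSW} when the subgaussian weights are identically distributed. Indeed, \eqref{eq:criterion} holds whenever $N\sum_\ell\lambda_\ell^2\to0$, and for Gaussian data
\[
\sum_\ell\lambda_\ell^2=\E\exp\big(-\gamma^2\|\bomega_1-\bomega_2\|_2^2/d\big)\le2e^{-cd}+e^{-\gamma^2\sigma^2/2}.
\]
The bounds in \cite{CS,CSW} are non-asymptotic and control the extreme singular values. Our results concern limiting distributions, and \eqref{eq:criterion} allows $o(N)$ outliers.

We are not aware of an earlier circular law for the Fourier feature matrices of \cite{CSW} or for the matrices in Corollary~\ref{cor:activation}. The closest result that we know is \cite{ACW}, which assumes invariance under all permutations of the $N^2$ entries. Here only whole rows and whole columns can be permuted. For singular values, the conditions in \cite{Ya,MM,CL} are placed on quadratic forms in the sampled features. Condition \eqref{eq:criterion} involves only the eigenvalues of the kernel, and the concentration of quadratic forms is one of our conclusions (Lemma~\ref{lem:quadratic}).

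Several ideas in the proofs come from elsewhere. Central limit theorems for linear combinations of features underlie the Gaussian equivalence results of \cite{HL,MS}, where they are obtained from the specific structure of the data and the activation. The product used in Theorem~\ref{thm:clt} is due to McLeish \cite{Mc}. The sampling step in Theorem~\ref{thm:spread} is Maurey's empirical method, familiar from compressive sensing \cite{RV2}. Theorem~\ref{thm:small} adapts the invertibility via distance argument of \cite{RV1}. The necessity proof uses the irreducibility of exterior powers of the standard representation, which was applied to expected characteristic polynomials in \cite{HPS}.

\section{Theoretical Analysis}

In Sections~\ref{sec:clt}, \ref{sec:sv}, and \ref{sec:small} we assume \eqref{eq:moments}, \eqref{eq:split}, and \eqref{eq:variance}. In particular, $\phi_0$ and $\phi_1$ are bounded in $L^2$. Standard tools are collected in the Appendix.

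\subsection{A Uniform Central Limit Theorem}\label{sec:clt}

Let $\xi_k=\phi_1(\cdot,\bomega_k)$. For $\bv\in\CC^N$ define the following functions of $\bx$:
\[
f_{\bv}=\frac1{\sqrt N}\sum_kv_k\phi(\cdot,\bomega_k),\quad f^1_{\bv}=\frac1{\sqrt N}\sum_kv_k\xi_k,\quad f^0_{\bv}=f_{\bv}-f^1_{\bv},\quad V_{\bv}=\frac1N\sum_k\big(\re (v_k\xi_k)\big)^2 .
\]

\begin{lemma}[Uniform Estimates]\label{lem:uniform}
The following quantities tend to zero in probability:
\begin{align}
&\sup_{\|\ba\|_\infty\le1}\Big\|\frac1N\sum_ka_k(|\xi_k|^2-\tau^2)\Big\|_{L^1(\mu)},\qquad \frac1{\sqrt N}\Big\|\max_k|\xi_k|\Big\|_{L^2(\mu)},\label{eq:lln}\\
&\sup_{\|\bv\|_\infty\le1}\Big|\|f^1_{\bv}\|_{L^2(\mu)}^2-\frac{\tau^2}N\|\bv\|_2^2\Big|.\label{eq:isometry}
\end{align}
Moreover, for all $L,\eps>0$ there is a deterministic set $\mathcal F$ of at most $e^{C(L,\eps)N}$ functions with the following property. With probability at least $1-\eps-o(1)$, for every $\bv$ with $\|\bv\|_\infty\le L$, both $f^0_{\bv}$ and $V_{\bv}$ are within distance $\eps$ of $\mathcal F$ in $L^1(\mu)$.
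\end{lemma}

\begin{proof}
For the first quantity in \eqref{eq:lln}, apply \eqref{eq:sym} with $g=|\phi_1|^2-\tau^2$ and $\mathcal H=\{h:|h|\le1\}$. After division by $N$, the first term is $C\|g\|_\square=o(1)$. The second is $o(1)$ by uniform integrability, on truncating $g$ at $N^{1/4}$. The expected square of the second quantity in \eqref{eq:lln} is at most $N^{-1/2}+\E\,|\phi_1|^2\mathbf 1_{|\phi_1|^2>\sqrt N}=o(1)$.

Expand $N\|f^1_{\bv}\|_{L^2}^2$. The diagonal part is controlled by \eqref{eq:lln}. The off-diagonal part is four times the average, over all $J\subset[N]$, of
\[
\int\Big(\sum_{l\notin J}v_l\xi_l\Big)\overline{\Big(\sum_{k\in J}v_k\xi_k\Big)}\,d\mu .
\]
Fix $J$, condition on $(\bomega_k)_{k\in J}$, and apply \eqref{eq:sym} to the other weights, with $g=\phi_1$ and $\mathcal H=\{\sum_{k\in J}a_k\overline{\xi_k}:\|\ba\|_\infty\le1\}$. By \eqref{eq:sym2}, $\E\sup_{\mathcal H}\|h\|_{L^2}\le C\sqrt N$. Hence the first term in \eqref{eq:sym} has expectation at most $CN^{3/2}\|\phi_1\|_{\op}$. The second has expectation
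\[
C\sum_{k\in J}\E\Big|\int\overline{\xi_k}\sum_{l\notin J}\epsilon_l\xi_l\,d\mu\Big|\le CN\|\phi_1\|_{\op}\,\E\Big\|\sum_{l\notin J}\epsilon_l\xi_l\Big\|_{L^2}\le CN^{3/2}\|\phi_1\|_{\op}.
\]
Both are $o(N)$, which proves the claim for \eqref{eq:isometry}.

To construct $\mathcal F$, take a singular value decomposition $\phi_0=\sum_\ell t_\ell a_\ell(\bx)b_\ell(\bomega)$. The function $g=\sum_\ell a_\ell b_\ell$ satisfies $\|g\|_{\op}\le1$ and $\|g\|_{L^2}\le C\sqrt N$. By \eqref{eq:sym2} and Markov's inequality, with probability at least $1-\eps$,
\[
\sum_\ell\Big|\sum_kv_kb_\ell(\bomega_k)\Big|^2\le(CLN/\eps)^2\quad\text{whenever }\|\bv\|_\infty\le L .
\]
Then every such $f^0_{\bv}$ lies in a deterministic ellipsoid of $L^2(\mu)$ with semi-axes $CL\sqrt N\,t_\ell/\eps$. Since $\sum_\ell t_\ell^2\le C$, Lemma~\ref{lem:sudakov} gives an $\eps$-net of the required size.

Finally, $2V_{\bv}=N^{-1}\sum_k|v_k|^2|\xi_k|^2+\re\, N^{-1}\sum_kv_k^2\xi_k^2$. The first sum is uniformly close to a bounded constant by \eqref{eq:lln}. For the second, let $g=\phi_1^2\mathbf 1_{|\phi_1|^2\le N^{1/8}}$, and let $g'$ consist of the first $\lceil\sqrt N\rceil$ terms of its singular value decomposition. Then $\|\phi_1^2-g\|_{L^1}\to0$, $\|g-g'\|_{\op}\le N^{-1/8}$, and $\|g-g'\|_{L^2}\le N^{1/8}$. By \eqref{eq:sym2}, replacing $\phi_1^2$ by $g'$ changes the sum by $o(1)$ in $L^1(\mu)$, uniformly in $\bv$, with high probability. The new sum lies in a ball of radius $L^2N^{1/8}$ in a deterministic space of dimension at most $\lceil\sqrt N\rceil$. This ball has an $(\eps/2)$-net of size $e^{o(N)}$.
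\end{proof}

The next theorem says that the coordinates of $\bw$ of bounded size act through $\phi_1$ as conditionally independent Gaussian noise. It holds even if $\bw$ is chosen after the weights are seen.

\begin{theorem}[Uniform Central Limit Theorem]\label{thm:clt}
For every fixed $L>0$,
\[
\sup\Big|\E_{\bx}\exp(i\re f_{\bw})-\E_{\bx}\exp\Big(i\re(f_{\bw}-f^1_{\bv})-\tfrac12V_{\bv}\Big)\Big|\longrightarrow0
\]
in probability. The supremum is over all $\bw\in\CC^N$ and $I\subset[N]$ such that $\|\bw\|_1\le LN$ and $\bv=\bw_I$ satisfies $\|\bv\|_\infty\le L$.
\end{theorem}

\begin{proof}
We may assume $L\ge1$. Fix $\eps\in(0,1/2)$ and take $\mathcal F$ from Lemma~\ref{lem:uniform}. The constants in $O(\eps)$ below do not depend on $\eps$. Round the real and imaginary parts of $\bw$ toward zero to multiples of $\eps$, and call the result $\tilde\bw$. With $\bu=(\bw-\tilde\bw)_{I^c}$ we have
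\[
f_{\bw}-f^1_{\bv}=f_{\tilde\bw_{I^c}}+f^0_{\bv+\bu}+f^1_{\bu}.
\]
By Lemma~\ref{lem:uniform}, with probability at least $1-\eps-o(1)$, for every $(\bw,I)$ there are $h,h'\in\mathcal F$ such that, with $\tilde V=\max(\re h',0)$,
\begin{equation}\label{eq:rounding}
\|f_{\bw}-f^1_{\bv}-f_{\tilde\bw_{I^c}}-h\|_{L^1}=O(\eps),\qquad\|V_{\bv}-\tilde V\|_{L^1}\le\eps .
\end{equation}
There are at most $e^{C(L,\eps)N}$ possible tuples $(\tilde\bw,I,h,h')$.

Fix one tuple, condition on $(\bomega_k)_{k\notin I}$, and set
\[
F=\exp\Big(i\re(f_{\tilde\bw_{I^c}}+h)-\tfrac12\tilde V\Big),\quad\theta_k=\frac{\re(\tilde w_k\xi_k)}{\sqrt N},\quad\Gamma=e^{L^2\tau^2},\quad\delta_N=\big(\sqrt N\|\phi_1\|_{\op}\big)^{1/2}.
\]
Then $F$ is determined, $|F|\le1$, and $\delta_N\to0$. Start with the function $Z=1$ and expose the weights $\bomega_k$, $k\in I$, one at a time. At step $k$, put $\Delta_k=i\theta_kZ\mathbf 1_{|Z|\le\Gamma}$. If $|\E_{\bx}F\Delta_k|\le\delta_N/N$, accept $k$ and replace $Z$ by $Z+\Delta_k$. Otherwise reject $k$ and leave $Z$ unchanged. The final function $Z$ satisfies
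\begin{equation}\label{eq:martingale}
|\E_{\bx}FZ-\E_{\bx}F|\le\delta_N,\qquad|Z|\le\Gamma\big(1+LN^{-1/2}\max_k|\xi_k|\big).
\end{equation}

At step $k$, the function $FZ\mathbf 1_{|Z|\le\Gamma}$ is bounded by $\Gamma$ and does not depend on $\bomega_k$. Thus the conditional mean of $|\E_{\bx}F\Delta_k|$ is at most $L\Gamma\|\phi_1\|_{\op}/\sqrt N=L\Gamma\delta_N^2/N$, and the conditional probability of a rejection is at most $L\Gamma\delta_N$. The probability of at least $\eps^2N$ rejections is therefore at most $2^N(L\Gamma\delta_N)^{\eps^2N}$. Since $\delta_N\to0$, with high probability every tuple has fewer than $\eps^2N$ rejections.

Let $\bv'$ be the restriction of $\tilde\bw$ to the accepted indices. Then $\|\bv-\bv'\|_\infty\le L$ and $\|\bv-\bv'\|_2=O(\eps\sqrt N)$. By \eqref{eq:lln} and \eqref{eq:isometry},
\begin{equation}\label{eq:accepted}
\|f^1_{\bv}-f^1_{\bv'}\|_{L^1}+\|V_{\bv}-V_{\bv'}\|_{L^1}=O(\eps)
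\end{equation}
uniformly, with high probability. By \eqref{eq:lln}, outside a set of $\mu$-measure $o(1)$ we have $N^{-1}\sum_k|\xi_k|^2\le2\tau^2$ and $\max_k|\xi_k|=o(\sqrt N)$. The exceptional set contributes $o(1)$ to $\E_{\bx}FZ$, by \eqref{eq:martingale} and \eqref{eq:lln}. Off this set, $\prod_{k\in I}(1+\theta_k^2)\le\Gamma^2$, so the cutoff never acts and
\[
Z=\prod_{k\text{ accepted}}(1+i\theta_k)=\exp\Big(i\re f^1_{\bv'}+\tfrac12V_{\bv'}+o(1)\Big),\qquad V_{\bv'}\le2L^2\tau^2 .
\]
Together with \eqref{eq:rounding} and \eqref{eq:accepted}, this gives $\E_{\bx}FZ=\E_{\bx}\exp(i\re f_{\bw})+O(\eps)$. By \eqref{eq:rounding}, $\E_{\bx}F$ is within $O(\eps)$ of the second expectation in the theorem. We conclude by \eqref{eq:martingale}, since $\eps$ is arbitrary.
\end{proof}

Call a nonzero vector $\bw\in\CC^N$ \emph{$\kappa$-spread} if at least $\kappa N$ of its coordinates have modulus at least $\kappa\|\bw\|_1/N$.

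\begin{corollary}[Small Ball Estimate]\label{cor:smallball}
For every $\kappa\in(0,1)$ there is a constant $C$ such that, for every fixed $\eta>0$,
\[
\E\ \sup_{\bw\ \kappa\text{-spread}}\ \sup_{a\in\CC}\ \mu\big(|f_{\bw}-a|\le\eta\|\bw\|_1/N\big)\le C\eta+o(1).
\]
\end{corollary}

\begin{proof}
Normalize $\|\bw\|_1=N$, and let $\bv$ be the restriction of $\bw$ to $\{k:|w_k|\le2/\kappa\}$. At most $\kappa N/2$ coordinates are removed, so $\|\bv\|_2^2\ge\kappa^3N/2$. Let $\zeta$ have independent $\mathcal N(0,\eta^{-2})$ real and imaginary parts. Theorem~\ref{thm:clt} for $\zeta\bw$ and dominated convergence give
\[
\E_{\bx}e^{-|f_{\bw}-a|^2/(2\eta^2)}\le\E_\zeta\big|\E_{\bx}e^{i\re f_{\zeta\bw}}\big|\le\E_{\bx}\E_\zeta e^{-V_{\zeta\bv}/2}+o(1),
\]
where the error tends to zero in mean, uniformly in $\bw$ and $a$. For fixed $\bx$, the map $\zeta\mapsto V_{\zeta\bv}$ is a nonnegative quadratic form on $\R^2$ with trace $T=N^{-1}\sum_k|v_k|^2|\xi_k|^2$. Hence $\E_\zeta e^{-V_{\zeta\bv}/2}\le(1+T/\eta^2)^{-1/2}$. By \eqref{eq:lln}, $T\ge\kappa^3\tau^2/4$ outside a set of measure $o(1)$, uniformly in $\bw$. The claim follows.
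\end{proof}

\subsection{Comparison of the Singular Values}\label{sec:sv}

Define the row vectors $\bX=N^{-1/2}(\phi(\bx,\bomega_k))_{k\in[N]}$ and $\bX^0=N^{-1/2}(\phi_0(\bx,\bomega_k))_{k\in[N]}$. For a row vector $\bR$, write $\bQ[\bR]=\bR\bQ\bR^*$.

\begin{lemma}[Quadratic Forms]\label{lem:quadratic}
For every fixed $t>0$,
\[
\sup\Big|\E_{\bx}e^{-\bQ[\bX+\ba]}-\E_{\bx}e^{-\bQ[\bX^0+\ba]-\tau^2\tr\bQ/N}\Big|\longrightarrow0
\]
in probability, where the supremum is over all row vectors $\ba$ and all matrices $0\preceq\bQ\preceq t\bI_N$.
\end{lemma}

\begin{proof}
Let $\bw$ be a circular complex Gaussian vector with covariance $4\bQ$, so that $\E_{\bw}e^{i\re(\bR\bw)}=e^{-\bQ[\bR]}$. Take $L$ large, and put $I=\{k:|w_k|\le L\}$ and $\bv=\bw_I$. We have $\PP_{\bw}(\|\bw\|_1>LN)\le2\sqrt t/L$ and $\PP_{\bw}(|w_k|>L)\le p_L:=e^{-L^2/(4t)}$. Multiply the two expectations in Theorem~\ref{thm:clt} by $e^{i\re(\ba\bw)}$ and average over $\bw$. Since $f_{\bw}-f^1_{\bv}=\bX^0\bw+f^1_{\bw-\bv}$, it remains to show that
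\[
\E_{\bw}\E_{\bx}|f^1_{\bw-\bv}|\quad\text{and}\quad\E_{\bw}\E_{\bx}\big|V_{\bv}-2\tau^2\tr\bQ/N\big|
\]
tend to zero uniformly in $\bQ$, as $N\to\infty$ and then $L\to\infty$.

Write $\bw-\bv=\bw'+\bw''$, where $w'_k=\max(|w_k|-L,0)\,w_k/|w_k|$. Then $|w''_k|=L\mathbf 1_{|w_k|>L}$, and \eqref{eq:isometry} gives $\E_{\bw}\|f^1_{\bw''}\|_{L^2}^2\le\tau^2L^2p_L+o(1)$. The map $w_k\mapsto w'_k$ is odd and Lipschitz, and it vanishes for $|w_k|\le L$. The Gaussian Poincar\'e inequality therefore gives $\E_{\bw}|f^1_{\bw'}|^2\le Ctp_LN^{-1}\sum_k|\xi_k|^2$ for each $\bx$. This handles the first quantity.

For the second, $\E_{\bw}|V_{\bw}-V_{\bv}|\le(L^2+4t)p_LN^{-1}\sum_k|\xi_k|^2$. For each $\bx$, the Gaussian quadratic form $V_{\bw}$ has mean $2N^{-1}\sum_k\bQ_{k,k}|\xi_k|^2$ and variance at most
\[
CN^{-2}\sum_{k,l}|\bQ_{k,l}|^2|\xi_k|^2|\xi_l|^2\le Ct^2\cdot\frac{\max_k|\xi_k|^2}N\cdot\frac1N\sum_k|\xi_k|^2 .
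\]
We conclude by \eqref{eq:lln} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}[Equivalence of Singular Values]\label{thm:sv}
Let $m=O(N)$, and let $\bD$ be a deterministic $m\times N$ matrix whose rows have bounded $\ell^2$ norms. Set $\bB=N^{-1/2}\bA+\bD$ and $\tilde\bB=N^{-1/2}(\bA_0+\tau\bG)+\bD$. Then $\ESD(\bB^*\bB)-\ESD(\tilde\bB^*\tilde\bB)\to0$.
\end{theorem}

\begin{proof}
Fix $t>0$ and replace the rows of $\bB$ by those of $\tilde\bB$ one at a time. Replacing the $j$-th row $\bR$ by $\tilde\bR$ changes $\log\det(\bI_N+t\bB^*\bB)$ by
\[
\log(1+\bQ[\tilde\bR])-\log(1+\bQ[\bR])=\int_0^\infty\big(e^{-u\bQ[\bR]}-e^{-u\bQ[\tilde\bR]}\big)\frac{e^{-u}}u\,du .
\]
Here $\bQ=t(\bI_N+t\bB_j^*\bB_j)^{-1}\preceq t\bI_N$, where $\bB_j$ consists of the other rows. It is independent of $\bx_j$ and of the $j$-th row of $\bG$, given the weights. If $\ba$ is the $j$-th row of $\bD$, then $\bQ[\tilde\bR]-\bQ[\bX^0+\ba]-\tau^2\tr\bQ/N$ has second moment $O(1/N)$. By Lemma~\ref{lem:quadratic}, the expected integrand tends to zero for each $u$, uniformly in $j$. It is also bounded by $Cte^{-u}$. Hence
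\[
\frac1N\E\log\det(\bI_N+t\bB^*\bB)-\frac1N\E\log\det(\bI_N+t\tilde\bB^*\tilde\bB)\longrightarrow0 .
\]
The two expected spectral distributions have bounded first moments, and the integrals of the functions $s\mapsto\log(1+ts)$ determine such a distribution. Their difference therefore tends weakly to zero. Lemma~\ref{lem:rank} shows that each empirical distribution concentrates around its expectation.
\end{proof}

\subsection{Spreading of Approximate Eigenvectors}

The following result concerns an arbitrary deterministic matrix. It places no bound on the operator norm, which matters because $\|N^{-1/2}\bA\|_2$ can be as large as a power of $N$.

\begin{theorem}[Approximate Eigenvectors are Spread]\label{thm:spread}
Fix $C_1\ge1$ and $z\in\CC\setminus\{0\}$. Let $\bM\in\CC^{N\times N}$ have at least $N/C_1$ singular values that are at least $1/C_1$, and suppose that its columns satisfy $\|\bY_k\|_4^4\le C_1/N$. Let $\bM^\pi$ have columns $\bY_{\pi(1)},\dots,\bY_{\pi(N)}$, where $\pi$ is a uniform random permutation. Then there is $\kappa=\kappa(C_1,z)>0$ such that, with probability $1-o(1)$ uniformly in $\bM$, every nonzero $\bv$ with
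\begin{equation}\label{eq:approx}
\|(\bM^\pi-z\bI_N)\bv\|_2\le\|\bv\|_1/\sqrt N
\end{equation}
is $\kappa$-spread.
\end{theorem}

\begin{proof}
Since $\|\bM\|_F^2\le CN$, there is a constant $\Gamma$ such that at least $N/(2C_1)$ singular values lie in $[1/C_1,\Gamma]$. Let $\bPi$ be the orthogonal projection onto the span of the corresponding left singular vectors. Then
\[
\|\bPi\bM\|_2\le\Gamma,\qquad\|\bPi\bM\|_F^2\ge c_1N .
\]
We will choose a small constant $\theta\in(0,1/4)$, and then a large constant $\Lambda_0$. The constants $\Gamma,c_1,c_2,c_3,c,C$ depend only on $C_1$ and $z$, while $C_\theta$ may also depend on $\theta$.

\medskip\noindent\emph{Step 1: Choice of a scale.} Let $\bv$ satisfy \eqref{eq:approx}, and let $v_1^*\ge\dots\ge v_N^*$ be the moduli of its coordinates. Choose $b\in[N]$ to maximize $b^{0.9}v_b^*$, normalize so that $v_b^*=1$, and put $\Lambda=N/b$. Then
\begin{equation}\label{eq:profile}
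v_j^*\le(b/j)^{0.9},\qquad\|\bv\|_1\le10\,b\Lambda^{0.1},\qquad\|(\bM^\pi-z\bI_N)\bv\|_2\le10\sqrt b\,\Lambda^{-0.4}.
\end{equation}
If $\Lambda\le\Lambda_0$, then $\bv$ is $\kappa$-spread with $\kappa=\min(1/10,1/\Lambda_0)$. We must exclude $\Lambda>\Lambda_0$. The entries of $\bM$ are at most $CN^{-1/4}$ in modulus, so \eqref{eq:approx} gives $|z|\le\|z\bv\|_\infty\le CN^{-1/4}\|\bv\|_1$. Hence $b\ge cN^{1/6}$. Consequently $p=\lceil b\Lambda^{-0.2}\rceil$ satisfies $p\le Cb\Lambda^{-0.2}$.

\medskip\noindent\emph{Step 2: A short description of $\bv$.} Put $D=20\,b\Lambda^{0.1}$. The vector $\bv$ is the mean of a random vector with values in $\{\boldsymbol0,\pm D\be_k,\pm iD\be_k:k\in[N]\}$. If $\bv'$ is the average of $p$ independent copies, then a fourth moment computation in each coordinate gives
\[
\E\|\bM^\pi(\bv-\bv')\|_4^4\le Cp^{-2}D^4\max_k\|\bY_k\|_4^4\le Cb\Lambda^{-0.2}.
\]
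Fix a realization $\bv'$ that satisfies this bound, and let $\by=z^{-1}\bM^\pi\bv'$. By this bound and \eqref{eq:profile}, the set
\[
T_0=\operatorname{supp}\bv'\cup\{j:|y_j-v_j|>\theta\}
\]
has at most $C_\theta p$ elements. We call $(b,\bv',T_0)$ a \emph{description}. For each $b$, the number of possible descriptions is at most
\begin{equation}\label{eq:count}
\binom{4N+p}{p}\sum_{j\le C_\theta p}\binom Nj\le\exp\big(C_\theta\,b\Lambda^{-0.2}\log\Lambda\big).
\end{equation}
Define
\[
T=T_0\cup\{j:|y_j|>4\},\qquad S=\{j\notin T:|y_j|\ge2\theta\},\qquad S_1=\{j\in S:|y_j|\ge1/2\}.
\]
By \eqref{eq:profile}, at most $b/3$ coordinates of $\bv$ exceed $3$ in modulus, so at least $2b/3$ have modulus in $[1,3]$. Also $|v_j|\ge\theta$ on $S$. For large $\Lambda_0$ we obtain
\begin{equation}\label{eq:sizes}
|T|\le b,\qquad|S|\le\theta^{-10/9}b,\qquad|S_1|\ge b/2 .
\end{equation}
For $j\notin T$, the $j$-th coordinate of $\bv-\by_S$ has modulus at most $\min(|v_j|,3\theta)$. Thus \eqref{eq:profile} gives $\|\bv_{T^c}-\by_S\|_2^2\le C\theta^{8/9}b$.

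Let $\bPi'$ be the orthogonal projection onto the vectors in the range of $\bPi$ that are orthogonal to $\be_j$ and $\bY_{\pi(j)}$ for all $j\in T$. The matrix $\bPi'(\bM^\pi-z\bI_N)$ has norm at most $\Gamma+|z|$ and annihilates $\bv_T$. Therefore
\begin{equation}\label{eq:upper}
\|\bPi'(\bM^\pi-z\bI_N)\by_S\|_2\le C\big(\theta^{4/9}+\Lambda_0^{-0.4}\big)\sqrt b .
\end{equation}

\medskip\noindent\emph{Step 3: A fixed description is unlikely.} Now fix a description with $\Lambda>\Lambda_0$, without reference to $\bv$. Expose $\pi$ on $T_0$, which determines $\by,T,S,S_1$. Then expose $\pi$ on $T$, which determines $\bPi'$. Assuming \eqref{eq:sizes}, we bound the conditional probability of \eqref{eq:upper}.

Put $\bZ_l=\bPi'\bY_l$. Then $\|\bZ_l\|_2\le\Gamma$ and $\sum_l\|\bZ_l\|_2^2\ge c_1N-2b\Gamma^2\ge c_1N/2$. So there is $c_2\in(0,1)$ such that $\|\bZ_l\|_2^2\ge c_2$ for at least $c_2N$ indices $l$, which we call \emph{long}. We have
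\[
\bPi'(\bM^\pi-z\bI_N)\by_S=-z\bPi'\by_S+\sum_{k\in S}y_k\bZ_{\pi(k)} .
\]
Start from $\bu=-z\bPi'\by_S$ and expose $\pi(k)$, $k\in S$, one at a time. If
\[
|\langle\bu,\bZ_{\pi(k)}\rangle|\le\Lambda^{-1/4}b^{-1/2}\|\bu\|_2 ,
\]
accept $k$ and add $y_k\bZ_{\pi(k)}$ to $\bu$. Otherwise reject $k$.

Since $\sum_l|\langle\bu,\bZ_l\rangle|^2\le\Gamma^2\|\bu\|_2^2$, at most $\Gamma^2N\Lambda^{-1/2}$ values of $\pi(k)$ cause a rejection. For large $\Lambda_0$, at most $|T|+|S|\le c_2N/4$ values are ever exposed. Thus, conditionally on the past, a step is rejected with probability at most $2\Gamma^2\Lambda^{-1/2}$, and it is accepted with $\pi(k)$ long with probability at least $c_2/2$. Outside an event of probability
\begin{equation}\label{eq:prob}
2^{|S|}\big(2\Gamma^2\Lambda^{-1/2}\big)^{\theta b}+e^{-c_2b/32}\le2e^{-c_2b/32},
\end{equation}
there are at most $\theta b$ rejections, and at least $c_2b/8$ indices $k\in S_1$ are accepted with $\pi(k)$ long.

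Since $|y_k|\le4$ on $S$, an accepted step replaces $\|\bu\|_2^2+b$ by a number that is at least
\[
\big(1-4\Lambda^{-1/4}/b\big)\big(\|\bu\|_2^2+b\big)+|y_k|^2\|\bZ_{\pi(k)}\|_2^2 .
\]
The final vector therefore satisfies $\|\bu\|_2^2+b\ge(1-4\Lambda^{-1/4}\theta^{-10/9})(b+c_2^2b/32)$. For large $\Lambda_0$ this gives $\|\bu\|_2\ge c_3\sqrt b$ with $c_3=c_2/8$. The sum of the rejected terms has norm at most $4\Gamma\sqrt{\theta b}$, so
\[
\|\bPi'(\bM^\pi-z\bI_N)\by_S\|_2\ge\big(c_3-4\Gamma\sqrt\theta\big)\sqrt b .
\]
This contradicts \eqref{eq:upper} if $\theta$ is small and $\Lambda_0$ is large.

Finally, for large $\Lambda_0$ the count \eqref{eq:count} is at most $e^{c_2b/64}$. Summing \eqref{eq:prob} over all descriptions and all $b\ge cN^{1/6}$ gives $o(1)$.
\end{proof}

\subsection{Small Singular Values}\label{sec:small}

\begin{theorem}[Small Singular Values of the Shifted Matrix]\label{thm:small}
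Let $m=N$, fix $z\ne0$, and set $\bB=N^{-1/2}\bA-z\bI_N$. There is a constant $C$ such that, for every fixed $\eta>0$,
\[
\max_{r\in[N]}\ \PP\big(s_r(\bB)\le\eta(r/N)^2\big)\le C\eta+o(1).
\]
\end{theorem}

\begin{proof}
We first check that $N^{-1/2}\bA$ and its adjoint satisfy the hypotheses of Theorem~\ref{thm:spread} with high probability. By \eqref{eq:moments} and a fourth moment bound given $\bomega_k$, the average $N^{-1}\sum_j|\bA_{j,k}|^4$ exceeds a suitable constant with probability $O(N^{-2})$. The same holds for each row. By Lemmas~\ref{lem:rank} and \ref{lem:gauss}, with high probability $N^{-1/2}(\bA_0+\tau\bG)$ has at least $N/3$ singular values above a positive constant. By Theorem~\ref{thm:sv}, $N^{-1/2}\bA$ has at least $N/4$ singular values above half that constant.

The law of $\bA$ is invariant under permutations of its columns, and also under permutations of its rows. Hence, for some $\kappa>0$, the following event $\mathcal S$ has high probability: every nonzero $\bv$ with $\min(\|\bB\bv\|_2,\|\bB^*\bv\|_2)\le\|\bv\|_1/\sqrt N$ is $\kappa$-spread.

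Let $\bg$ be an independent standard complex Gaussian vector in $\CC^r$. If $\bU$ is an $N\times r$ matrix with orthonormal columns and rows $\bU_j$, then $\|\bU\bg\|_1\ge\sum_j\|\bU_j\|_2^2|\gamma_j|$, where each $\gamma_j$ is a standard complex Gaussian. Jensen's inequality gives $\E[r/\|\bU\bg\|_1]\le\sqrt\pi$. Therefore
\begin{equation}\label{eq:gaussvec}
\PP_{\bg}\big(\|\bU\bg\|_1\ge r/20\ \text{ and }\ \|\bg\|_2^2\le10r\big)\ge4/5 .
\end{equation}
Put $t=\eta(r/N)^2$. We may assume that $\eta$ is small, so that $t\sqrt{10r}\le r/(40\sqrt N)$.

Suppose that $\mathcal S$ holds and $s_r(\bB)\le t$. Let $\bU$ contain left singular vectors for the $r$ smallest singular values, so that $\|\bU^*\bB\|_2\le t$. On the event in \eqref{eq:gaussvec}, $\bU\bg$ is $\kappa$-spread. Hence
\[
\sum_j\PP_{\bg}\big(|\bU_j\bg|\ge\kappa r/(20N)\big)\ge4\kappa N/5 .
\]
By Chebyshev's inequality, there is a constant $c'>0$ such that $J=\{j:\|\bU_j\|_2\ge c'r/N\}$ has at least $\kappa N/2$ elements.

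Let $\bR_j$ be the $j$-th row of $\bB$, and let $\bB_j=\bB-\be_j\bR_j$. Let $\bW_j$ contain orthonormal right singular vectors for the $r$ smallest singular values of $\bB_j$, chosen as a measurable function of $\bB_j$. Since $\bB_j^*\bB_j\preceq\bB^*\bB$, we have $\|\bB_j\bW_j\|_2\le t$. The matrix $\bU^*\be_j\bR_j\bW_j$ has rank at most one, so
\[
\|\bU_j\|_2\,\|\bR_j\bW_j\|_2=\|\bU^*\bB\bW_j-\bU^*\bB_j\bW_j\|_2\le2t .
\]
Thus $\|\bR_j\bW_j\|_2\le2\eta r/(c'N)$ for $j\in J$.

Let $\bv=\bW_j\bg$ with $j\in J$. With probability at least $7/10$ over $\bg$, the event in \eqref{eq:gaussvec} holds for $\bW_j$ and $|\bR_j\bv|\le\sqrt{10}\,\|\bR_j\bW_j\|_2$. In that case $|\bR_j\bv|\le C'\eta\|\bv\|_1/N$ for a constant $C'$, and $\|\bB\bv\|_2\le t\sqrt{10r}+|\bR_j\bv|\le\|\bv\|_1/\sqrt N$. So the event
\[
\mathcal E_j=\big\{\bW_j\bg\text{ is $\kappa$-spread and }|\bR_j\bW_j\bg|\le C'\eta\|\bW_j\bg\|_1/N\big\}
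\]
occurs. We have shown that
\[
\sum_{j=1}^N\PP(\mathcal E_j)\ge\frac{7\kappa N}{20}\,\PP\big(\mathcal S\cap\{s_r(\bB)\le t\}\big).
\]
On the other hand, $\bv=\bW_j\bg$ is independent of $\bx_j$ given the weights, and $\bR_j\bv=f_{\bv}(\bx_j)-zv_j$. Corollary~\ref{cor:smallball} gives $\PP(\mathcal E_j)\le C\eta+o(1)$, uniformly in $j$ and $r$.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Fix $z\ne0$, and let $\bB$ be any of the three matrices
\[
N^{-1/2}\bA-z\bI_N,\qquad N^{-1/2}(\bA_0+\tau\bG)-z\bI_N,\qquad N^{-1/2}\tau\bG-z\bI_N .
\]
By Theorem~\ref{thm:small} and Lemma~\ref{lem:gauss}, $s_1(\bB)\ge N^{-3}$ with high probability. They also give $\eta>0$ such that $\PP(s_r(\bB)\le\eta(r/N)^2)\le1/2$ for all $r\ge2$ and all large $N$. By Lemma~\ref{lem:rank} and a union bound, with high probability $s_{2r}(\bB)>\eta(r/N)^2$ for all $N^{2/3}\le r\le N/2$. Together with $\E\|\bB\|_F^2\le CN$, this shows that $N^{-1}\sum_r\log^2s_r(\bB)$ is bounded in probability.

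We may therefore truncate the logarithm and apply Theorem~\ref{thm:sv}. It follows that the values of $N^{-1}\log|\det\bB|$ for the first two matrices differ by $o(1)$ in probability. Lemma~\ref{lem:replace} gives the first claim. If $\operatorname{rank}\phi_0=o(N)$, then the last two matrices differ by a matrix of rank $o(N)$. By interlacing, the same argument applies to that pair, and the second claim follows from the circular law for $\bG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency of (a).} Choose $\eps_N\to0$ so slowly that $\sum_{\lambda_\ell>\eps_N/N}\lambda_\ell\le\eps_N^2$ for large $N$. Let $\phi_0$ be the corresponding part of the singular value decomposition of $\phi$, and let $\phi_1=\phi-\phi_0$. Then $\operatorname{rank}\phi_0\le\eps_NN$, $N\|\phi_1\|_{\op}^2\le\eps_N$, and $\|\phi_0\|_{L^2}\le\eps_N$. Hence $|\phi_1|^2-|\phi|^2\to0$ in $L^1$, and \eqref{eq:variance} holds with $\tau=1$. Theorem~\ref{thm:equiv} gives (c). Theorem~\ref{thm:sv} and interlacing give (b) when $y<\infty$.

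If $y=\infty$, let $\bK$ be the expectation of $m^{-1}\bA^*\bA$ given the weights. Then $\E\|m^{-1}\bA^*\bA-\bK\|_F^2\le CN^2/m=o(N)$. We have $\bK=\bK_0+\bK_1$, where $\bK_0$ and $\bK_1$ are the Gram matrices of the functions $\phi_0(\cdot,\bomega_k)$ and $\phi_1(\cdot,\bomega_k)$. The matrix $\bK_0\succeq0$ has expected trace $o(N)$. The diagonal entries of $\bK_1$ tend to one in $L^1$, and its off-diagonal part has expected squared Frobenius norm at most $N^2\|\phi_1\|_{\op}^2=o(N)$. So the expected nuclear norm of $m^{-1}\bA^*\bA-\bI_N$ is $o(N)$, which gives (b).

\medskip\noindent\emph{A birthday estimate.} Let $p_k$ be the probability that $k$ independent samples from the distribution $(\lambda_\ell)$ are distinct. By the singular value decomposition of $\phi$ and the Cauchy--Binet formula, every $k\times k$ minor of $\bA$ has second moment
\begin{equation}\label{eq:minor}
(k!)^2\sum_{\ell_1<\dots<\ell_k}\lambda_{\ell_1}\cdots\lambda_{\ell_k}=k!\,p_k .
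\end{equation}
For $\bG$ the second moment is $k!$. Suppose that (a) fails. Along a subsequence, the indices with $\lambda_\ell>\eps/N$ have total mass at least $\delta$, for some $\eps,\delta>0$. With probability at least $1-e^{-\delta k/8}$, at least $\delta k/2$ samples fall on these indices. Given that exactly $l$ samples do so, they are distinct with probability at most $e^{-\eps l(l-1)/(2N)}$. Thus for each $\alpha>0$ there is $c>0$ such that, along the subsequence,
\begin{equation}\label{eq:birthday}
p_k\le e^{-cN}\quad\text{for all }k\ge\alpha N\text{ and all large }N .
\end{equation}

\medskip\noindent\emph{Failure of (b).} Let $\Lambda=\int\log(1+s)\,d\mathrm{MP}_y(s)>0$. By \eqref{eq:minor},
\[
\E\det(\bI_N+m^{-1}\bA^*\bA)=\sum_k\binom Nk\binom mk\frac{k!}{m^k}\,p_k .
\]
Without the factors $p_k$, this sum is $\E\det(\bI_N+m^{-1}\bG^*\bG)$. The logarithm of that determinant is an $O(1)$-Lipschitz function of $\bG$, so Gaussian concentration shows that the expectation is $e^{(\Lambda+o(1))N}$. For small $\alpha$, the terms with $k<\alpha N$ contribute at most $\sum_{k<\alpha N}\binom Nk\le e^{\Lambda N/2}$. By \eqref{eq:birthday} and Markov's inequality, $N^{-1}\log\det(\bI_N+m^{-1}\bA^*\bA)\le\Lambda-c$ with high probability along the subsequence. This contradicts (b), since $\log(1+s)$ is continuous and nonnegative.

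\medskip\noindent\emph{Failure of (c).} Let $\bM=N^{-1/2}\bA$. Up to sign, the coefficient of $z^{N-k}$ in $\det(\bM-z\bI_N)$ is $\tr\bigwedge^k\bM$. Under the symmetric group, $\bigwedge^k\CC^N$ is the sum of at most two irreducible representations, of dimensions $\binom{N-1}k$ and $\binom{N-1}{k-1}$ \cite[Proposition 3.12]{FH}. Each nonzero summand has dimension at least $\binom Nk/N$. The law of $\bM$ is invariant under row permutations, so Schur's orthogonality relations and \eqref{eq:minor} give
\[
\E\big|\tr{\textstyle\bigwedge^k}\bM\big|^2\le\frac{2N}{\binom Nk}\,\E\big\|{\textstyle\bigwedge^k}\bM\big\|_F^2=2N\frac{N!}{(N-k)!\,N^k}\,p_k .
\]
For $r\le1/2$, the average of $\E|\det(\bM-z\bI_N)|^2$ over the circle $|z|=r$ is therefore at most
\[
2N\frac{N!}{N^N}\sum_{l=0}^N\frac{(Nr^2)^l}{l!}\,p_{N-l}\le e^{N(r^2-1)-cN}
\]
for large $N$ in the subsequence. Here we used \eqref{eq:birthday} for $l\le N/2$ and a Poisson tail bound for $l>N/2$. Let $h(\zeta)$ be the average of $\log|\zeta-z|$ over the disk $|z|\le1/2$. The logarithmic potential of the uniform distribution $\nu$ on the unit disk is $\int\log|\zeta-z|\,d\nu(\zeta)=(|z|^2-1)/2$ for $|z|\le1$. Markov's and Jensen's inequalities now show that, with high probability along the subsequence,
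\[
\int h\,d\ESD(\bM)\le\int h\,d\nu-c/4 .
\]
This contradicts (c), since $h$ is continuous and bounded below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
The kernel is Gaussian, with eigenvalues $(1-q)^dq^{k_1+\dots+k_d}$ for integers $k_1,\dots,k_d\ge0$ \cite[Section 4.3.1]{RW}. Choose an eigenvalue $\lambda$ with probability equal to its value, and let $Y=\log(1/\lambda)$. Then $k_1,\dots,k_d$ are independent geometric variables. So $Y$ has mean $H$ and standard deviation $D=\gamma\sigma\log(1/q)$. Condition \eqref{eq:criterion} says that $Y-\log N\to+\infty$ in probability.

Assume \eqref{eq:entropy}. If $q\ge1/2$, then $D^2\ge d/2$. If $q<1/2$, then $D^2\ge cH\ge c\log N$ for large $N$. Thus $D$ is bounded below, and Chebyshev's inequality gives \eqref{eq:criterion}.

Conversely, assume \eqref{eq:criterion}, and suppose that $H-\log N\le CD$ along a subsequence. We may assume that $d$ is constant or tends to infinity along it. In the first case, $D^2\le d$, so $Y-\log N$ is bounded above in probability, a contradiction. In the second case, \eqref{eq:criterion} forces $\lambda_1=(1-q)^d\to0$, and hence $dq\to\infty$. Each $k_j$ has variance $q/(1-q)^2$ and third absolute central moment at most $Cq/(1-q)^3$. The Lyapunov ratio is therefore $O((dq)^{-1/2})$, and $(Y-H)/D$ is asymptotically standard normal. So $\PP(Y\le\log N)$ stays bounded away from zero, again a contradiction.
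\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:activation}]
The hypotheses force $d\to\infty$. The density of $\sqrt d\,\langle\bx,\bomega\rangle$ converges pointwise to the standard normal density and is dominated by $Ce^{-t^2/4}$. This gives \eqref{eq:moments}, by rotation invariance. It also shows that the coefficients of $\phi_0$, as a polynomial in $\sqrt d\,\langle\bx,\bomega\rangle$, converge. Hence $\|\phi_1\|_{L^2}\to\tau$ and $\|\phi_1\|_{L^4}\le C$.

By the Funk--Hecke formula, a function of $\langle\bx,\bomega\rangle$ acts as a scalar on the spherical harmonics of each degree $k$. The dimension of this space is nondecreasing in $k$, and it is $(1+o(1))d^k/k!$ for fixed $k$. It follows that
\[
\operatorname{rank}\phi_0\le Cd^\ell,\qquad\|\phi_1\|_{\op}^2\le Cd^{-\ell-1},\qquad\big\||\phi_1|^2-\|\phi_1\|_{L^2}^2\big\|_{\op}^2\le C/d .
\]
These bounds give \eqref{eq:split} and \eqref{eq:variance}.
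\end{proof}

\section{Summary}

For feature maps of modulus one, a single condition on the eigenvalues of the kernel decides both the circular law and the Marchenko--Pastur law. For Fourier features with Gaussian inputs, the condition is that the entropy of the kernel exceeds $\log N$ by a diverging number of standard deviations. More generally, a nondegenerate high-rank component acts on the eigenvalue distribution as independent Gaussian noise, whatever the component of rank $O(N)$ may be.

The results are asymptotic. They give no rate of convergence and do not locate outliers. They also do not identify the limiting eigenvalue distribution when the high-rank component vanishes. The main example is that of Fourier features in fixed dimension with $(\gamma\sigma)^d$ comparable to $N$, where Theorem~\ref{thm:fourier} shows only that the circular law fails.

\appendix

\section{Useful Lemmata}

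The first inequality below is the combination of symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, applied to real and imaginary parts. The second is the case in which $\mathcal H$ is the unit ball of $L^2(\mu)$.

\begin{lemma}[Symmetrization and Contraction]
Let $g_k=g(\cdot,\bomega_k)$ and let $\epsilon_k$ be independent random signs. For every separable class $\mathcal H$ of functions for which the integrals are defined,
\begin{equation}\label{eq:sym}
\E\sup_{h\in\mathcal H}\sum_{k=1}^N\Big|\int hg_k\,d\mu\Big|\le CN\sup_{h\in\mathcal H}\E\Big|\int hg_1\,d\mu\Big|+C\,\E\sup_{h\in\mathcal H}\Big|\int h\sum_{k=1}^N\epsilon_kg_k\,d\mu\Big| .
\end{equation}
In particular,
\begin{equation}\label{eq:sym2}
\E\sup_{\|\ba\|_\infty\le1}\Big\|\sum_{k=1}^Na_kg_k\Big\|_{L^2(\mu)}\le CN\|g\|_{\op}+C\sqrt N\|g\|_{L^2}.
\end{equation}
\end{lemma}

\begin{lemma}[Sudakov's Inequality for Ellipsoids; see Theorem 3.18 in \cite{LT}]\label{lem:sudakov}
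An ellipsoid with semi-axes $a_1,a_2,\dots$ in a Hilbert space has an $\eps$-net with at most $\exp(C\eps^{-2}\sum_\ell a_\ell^2)$ elements.
\end{lemma}

The next lemma is McDiarmid's inequality, since a perturbation of rank one changes the number of singular values below a given level by at most one. We apply it with the data points, the weights, and the rows of $\bG$ as the independent variables.

\begin{lemma}[Concentration of Singular Value Counts]\label{lem:rank}
Let $\bB$ be a function of $O(N)$ independent variables, such that changing any one of them changes $\bB$ by a matrix of rank at most one. Let $n(t)$ be the number of singular values of $\bB$ that are at most $t$. Then $\PP(|n(t)-\E n(t)|\ge u)\le2e^{-cu^2/N}$. In particular, if $\bB$ is square and $\PP(s_r(\bB)\le t)\le1/2$, then $\PP(s_{2r}(\bB)\le t)\le4e^{-cr^2/(4N)}$.
\end{lemma}

\begin{lemma}[Shifted Gaussian Matrices]\label{lem:gauss}
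Let $\bB=\bD+\tau N^{-1/2}\bG$ be $N\times N$, with $\bD$ independent of $\bG$. Then $\PP(s_1(\bB)\le N^{-3})\le\tau^{-2}N^{-3}$, and $\PP(s_r(\bB)\le\eta r/N)\le9\eta^2/\tau^2$ for $2\le r\le N$.
\end{lemma}

\begin{proof}
We use the negative second moment identity \cite{TV}: for a matrix with linearly independent rows, the sum of the inverse squares of the singular values is $\sum_jd_j^{-2}$, where $d_j$ is the distance from row $j$ to the span of the others. For $\bB$ we have $\PP(d_j\le t)\le Nt^2/\tau^2$ and $s_1(\bB)\ge N^{-1/2}\min_jd_j$. This gives the first bound.

Now delete $k=\lfloor r/2\rfloor$ rows. Each $d_j$ is then the norm of a shifted complex Gaussian vector of dimension $k+1$, so $\E d_j^{-2}\le N/(\tau^2k)$. By interlacing, the $k$ smallest singular values of the remaining matrix are at most $s_r(\bB)$. Hence $\E s_r(\bB)^{-2}\le N^2/(\tau k)^2$, and the second bound follows from $k\ge r/3$.
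\end{proof}

\begin{lemma}[Replacement Principle; Theorem 2.1 in \cite{TV}]\label{lem:replace}
Let $\bM$ and $\tilde\bM$ be random $N\times N$ matrices such that $N^{-1}(\|\bM\|_F^2+\|\tilde\bM\|_F^2)$ is bounded in probability. Suppose that, for almost every $z\in\CC$,
\[
\frac1N\log|\det(\bM-z\bI_N)|-\frac1N\log|\det(\tilde\bM-z\bI_N)|\longrightarrow0
\]
in probability. Then $\ESD(\bM)-\ESD(\tilde\bM)\to0$.
\end{lemma}

\end{document}
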